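# Sharp Hölder Regularity of Optimal Settling Times for Chains of Three or More Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Chitour and Mason stabilize a chain of $n$ integrators in finite time by minimizing $\int_0^\infty (|u|^q/q+F(x))\,dt$. Here $F$ is $C^1$, convex, positive definite and homogeneous of degree $d$, and the closed loop has degree $-\mu$. We ask how the settling time depends on the initial state. Away from the origin, it is locally Hölder continuous with exponent $\mu/(d+\mu)$, and with exponent $(1+\theta)\mu/(d+\mu)$ if $\nabla F$ is locally $\theta$-Hölder there. For $n\ge3$, each of these exponents is the best possible for its class of costs. For $n\ge5$ and $d/\mu$ above an absolute constant, we construct a cost whose settling time is nowhere differentiable on an open set where the value function and the feedback are smooth.

**Keywords:** finite-time stabilization, optimal control, settling time, homogeneity, hyperbolic attractor.

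## 1. Introduction

A finite-time stabilizer is judged largely by its settling time $T(x)$, the time needed to reach the origin from $x$. For general continuous systems, $T$ may be discontinuous, and Lyapunov conditions give continuity together with bounds near the origin [3]. Such bounds are available for stable homogeneous systems of negative degree [4]. In optimal control, the minimum time function of a linear system is twice differentiable almost everywhere under suitable assumptions [5]. Less is known when the arrival time is not the quantity being minimized. For a Fuller-type problem with two inputs, [6] proves that it is continuous, and also exhibits chaotic optimal trajectories.

Weng, Chitour and Mason [1, 2] obtain finite-time stabilizers of the integrator chain from a large class of convex homogeneous costs. They bound $T$ from above, prove that the value function is $C^1$, and show in [2] that its gradient inherits Hölder regularity from the cost. Their bound makes $T$ Hölder continuous at the origin with exponent $\mu/r_1$, where $r_1<d$ is the largest weight. As far as we know, the modulus of continuity of $T$ at other points has not been studied.

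For the costs of [1], we prove the following.

- Away from the origin, $T$ is locally Hölder with exponent $\mu/(d+\mu)$. The exponent becomes $(1+\theta)\mu/(d+\mu)$ if $\nabla F$ is locally $\theta$-Hölder there, $0<\theta\le1$ (Theorem 4).
- For every $n\ge3$ and all allowed $q,d,\mu$, no larger exponent holds for the corresponding class of costs. For $\theta=1$, this remains true among costs that are $C^\infty$ off the origin (Theorem 7). In particular, $T$ can be rougher away from the origin than at the origin.
- If $n\ge5$ and $(d+\mu)/\mu$ exceeds an absolute constant, there is a cost for which $T$ is nowhere differentiable on an open set. On that set the value function and the feedback are smooth, and the control never changes sign (Theorem 9).

In logarithmic time the problem becomes a discounted one, and we borrow two ideas from optimal growth theory. One is to build a cost from a prescribed policy [7]. The other is to control the separation of optimal paths by the convexity gap of the value function [8]; a related monotonicity is used for uniqueness in [1]. Our setting adds three constraints: the discount rate is fixed by the weights, there is a single input, and the cost must be both convex and homogeneous. The two-sided integral that detects non-differentiability is adapted from the theory of Weierstrass-type invariant graphs [9].

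Section 2 states the problem and passes to logarithmic time. Section 3 contains the main results. Section 4 shows that explicit costs for the double integrator already give non-Lipschitz settling times, and Section 5 lists what remains open.

### 1.1 Notations

The matrix $J_n$ is given by $J_nx=(x_2,\dots,x_n,0)^\top$, the $e_i$ are the standard basis vectors, and $\lfloor a\rceil^\gamma=|a|^\gamma\operatorname{sgn}a$. Smooth means $C^\infty$. A function *vanishes to first order* at a point if its value and gradient are zero there. For a differentiable $G$ we set
$$B_G(\tilde y,y)=G(\tilde y)-G(y)-\nabla G(y)^\top(\tilde y-y).$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem formulation and basic results

### 2.1 Statement of the problem

Throughout, $n\ge2$, $q>1$ and $0<\mu<\frac{d(q-1)}{qn}$. Set
$$r_i=\frac dq+(n-i+1)\mu\quad(1\le i\le n+1),\qquad \rho=\frac{d+\mu}{\mu},$$
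and $\delta_\tau x=(\tau^{r_1}x_1,\dots,\tau^{r_n}x_n)$. The condition on $\mu$ means that $d>r_1$.

A cost $F:\mathbb R^n\to\mathbb R$ is *admissible* if it is $C^1$, convex and positive definite, and $F(\delta_\tau x)=\tau^dF(x)$ for $\tau>0$. For $\theta\in[0,1]$, it is *$\theta$-admissible* if moreover $\nabla F$ is locally $\theta$-Hölder on $\mathbb R^n\setminus\{0\}$. For $\theta=0$ this is no additional condition. We call $F$ a *smooth admissible cost* if it is admissible and smooth on $\mathbb R^n\setminus\{0\}$.

The problem is to minimize
$$\int_0^\infty\mathcal L(x,u)\,dt,\qquad \mathcal L(x,u)=\frac{|u|^q}{q}+F(x),\qquad \dot x=J_nx+ue_n,$$
from a given initial state. Its value function is $V$, and $T(x)$ is the first time at which the optimal trajectory from $x$ reaches $0$.

Dividing $d$, $\mu$ and the weights by $\mu$ changes neither $\rho$ nor the class of costs. **From now on $\mu=1$**, so that $\rho=d+1>n+1$.

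### 2.2 Preliminary results

We use the following facts from [1, Section 3.1] and [2, Theorems 2.2 and 5.1, Proposition 4.1, Corollary 4.2].

**Proposition 1.** *Let $F$ be admissible. Each initial state has a unique optimal control. The function $V$ is $C^1$, strictly convex, positive definite and homogeneous of degree $\rho$. The optimal control is given by the feedback $u_\infty=-\lfloor\partial_nV\rceil^{1/(q-1)}$, and*
$$\nabla V(x)^\top(J_nx+u_\infty(x)e_n)=-\mathcal L(x,u_\infty(x)),\qquad T(x)^\rho\le CV(x).$$

By the first of these relations, every closed-loop solution has cost at most $V(x(0))$, so it is the optimal trajectory. Closed-loop solutions are therefore unique in forward time, and hence depend continuously on the initial state.

### 2.3 Hamiltonian approach in logarithmic time

The Hamiltonian equations are
$$\dot x=J_nx+ue_n,\qquad \dot p=-J_n^\top p+\nabla F(x),\qquad p_n=\lfloor u\rceil^{q-1}.\tag{1}$$
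Suppose a solution on a bounded interval $[0,t_*)$ satisfies $(x,p)\to(0,0)$ as $t\to t_*$. Then its extension by zero is optimal. Indeed, for any competitor $(\tilde x,\tilde u)$ with the same initial state, convexity gives
$$\mathcal L(\tilde x,\tilde u)-\mathcal L(x,u)\ge\frac{d}{dt}\big[p^\top(\tilde x-x)\big],$$
and the right side has zero integral over $[0,t_*)$.

Put $m=n-1$. For $z\in\mathbb R^m$ with $z_1>-1$, and an extra variable $z_n=w$, define
$$X_1=1,\qquad (1+z_1)X_{i+1}=-r_iX_i+\sum_{j<i}z_{j+1}\,\partial_jX_i\quad(1\le i\le n),$$
and $X=(X_1,\dots,X_n)$. Then $X_2=-r_1/(1+z_1)$. For $i\ge2$, the function $X_{i+1}$ depends only on $z_1,\dots,z_i$, and is affine in $z_i$ with slope $r_1(1+z_1)^{-i-1}$. Hence
$$x=\delta_\tau X(z),\qquad u=\tau^{r_{n+1}}X_{n+1}(z,w)$$
defines smooth coordinates $(\tau,z,w)$, with $\tau>0$, on $\{x_1>0>x_2\}\times\mathbb R$.

Introduce a new time $s$, and write a prime for $d/ds$. The recursion says that the integrator chain is equivalent to
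$$\tau'=-\tau,\qquad z'=J_mz+we_m,\qquad t'=\tau(1+z_1).\tag{2}$$
For a function $v(z)$, set
$$\Lambda_F(z,w)=(1+z_1)\,\mathcal L\big(X(z),X_{n+1}(z,w)\big),\qquad \mathcal Dv=\rho v-\nabla v^\top(J_mz+we_m).$$
Then $\mathcal L\,dt=\tau^\rho\Lambda_F\,ds$. Moreover, the function $W(x)=\tau^\rho v(z)$ satisfies
$$\mathcal L(x,u)+\nabla W(x)^\top(J_nx+ue_n)=\frac{\tau^d}{1+z_1}\,(\Lambda_F-\mathcal Dv)(z,w).\tag{3}$$

**Lemma 2.** *Let $F$ be admissible. Let $(z(s),w(s))$, $s\ge0$, be a smooth solution of $z'=J_mz+we_m$, with $z$ staying in a compact subset of $\{z_1>-1\}$. Let $v$ be smooth near the curve $z$, with $v$ and $\nabla v$ bounded along it. Assume that $\Lambda_F-\mathcal Dv$ vanishes to first order along $(z,w)$. Then, for every $\tau_0>0$, the trajectory (2) from $x_0=\delta_{\tau_0}X(z(0))$ is optimal, and*
$$V(x_0)=\tau_0^\rho\, v(z(0)),\qquad T(x_0)=\tau_0\Big(1+\int_0^\infty e^{-s}z_1(s)\,ds\Big).\tag{4}$$

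**Proof.** The left side of (3) vanishes to first order along the trajectory. The vanishing of its derivatives in $x$ and $u$ is exactly (1) for $p=-\nabla W(x)$. As $s\to\infty$, we have $x_i=O(\tau^{r_i})$ and $p_i=O(\tau^{\rho-r_i})$, while $t$ tends to the finite value in (4). So the trajectory is optimal. Finally, $\dot W=-\mathcal L$ and $W\to0$ give the value of $V$. ∎

Our constructions perturb a cost for which $z\equiv0$ is optimal. Write $\xi_i=X_i(0)=(-1)^{i-1}r_1\cdots r_{i-1}$ for $i\le n+1$, and $\xi=X(0)$.

**Lemma 3.** *There are a smooth admissible cost $F_0$ with $\nabla^2F_0(\xi)>0$, and an affine function $v_0$, such that $R:=\Lambda_{F_0}-\mathcal Dv_0$ vanishes to first order at $(0,0)$.*

**Proof.** Consider first $F_1(x)=\sum_ia_i|x_i|^{d/r_i}$ with all $a_i>0$. Its Hessian at $\xi$ is positive definite. Define
$$\pi_0=0,\qquad(\rho-r_i)\pi_i=\pi_{i-1}-\partial_iF_1(\xi)\quad(1\le i\le n).$$
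Then $\pi_n$ is a linear form in $(a_i)$ whose coefficients alternate in sign. Since $n\ge2$, we can choose $a_i>0$ so that $\pi_n=\lfloor\xi_{n+1}\rceil^{q-1}$. With this choice,
$$x_i=|t|^{r_i}\xi_i,\qquad p_i=|t|^{\rho-r_i}\pi_i,\qquad t<0,$$
solves (1).

Choose $v_0$ affine so that $W_0=\tau^\rho v_0(z)$ has gradient $-(\pi_1,\dots,\pi_n)$ at $\xi$. By homogeneity, $p=-\nabla W_0(x)$ along the whole solution. Thus the left side of (3), for $F_1$ and $W_0$, has zero gradient at $(\xi,\xi_{n+1})$. It is homogeneous of degree $d$, so by Euler's identity it also vanishes there.

It remains to smooth $F_1$ without changing it near $\xi$. Take $\eta>0$ with $a_i|\xi_i|^{d/r_i}>2\eta F_1(\xi)$ for all $i$. Let $\sigma$ be smooth and convex, with $\sigma(t)=0$ for $t\le\eta/2$ and $\sigma(t)=t-\eta$ for $t\ge2\eta$. Define $F_0(0)=0$, and define $F_0(x)>0$ for $x\ne0$ by
$$\sum_i\sigma\big(a_i|x_i|^{d/r_i}/F_0(x)\big)=1-n\eta.$$
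The set $\{b:\sum_i\sigma(|b_i|)\le1-n\eta\}$ is the unit ball of a norm that is nondecreasing in each $|b_i|$, and $F_0(x)$ is the norm of $(a_i|x_i|^{d/r_i})_i$. So $F_0$ is convex, positive definite and homogeneous of degree $d$. It equals $F_1$ near $\xi$, and it is smooth off the origin by the implicit function theorem. Its partial derivatives have positive degrees $d-r_i$, so it is $C^1$ on $\mathbb R^n$. ∎

Since $\xi_{n+1}\ne0$, the function $R$ is smooth near $(0,0)$, and
$$\kappa:=\partial_w^2R(0,0)=(q-1)r_1^2|\xi_{n+1}|^{q-2}>0.$$

## 3. Main results

### 3.1 Hölder continuity of the settling time

**Theorem 4.** *For every admissible $F$ there is $C>0$ such that*
$$|T(x)-T(\tilde x)|^\rho\le C\Big[V(x)+V(\tilde x)-2V\Big(\frac{x+\tilde x}2\Big)\Big]\qquad(x,\tilde x\in\mathbb R^n).\tag{5}$$
*If $F$ is $\theta$-admissible, $0\le\theta\le1$, then $T$ is locally Hölder on $\mathbb R^n\setminus\{0\}$ with exponent $(1+\theta)/\rho$.*

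**Proof.** Denote the bracket by $\Delta(x,\tilde x)$. Let $x(t)$ and $\tilde x(t)$ be the optimal trajectories from $x$ and $\tilde x$. Their average $\hat x(t)$ is a trajectory of the chain. Dynamic programming and the convexity of $\mathcal L$ give
$$2V(\hat x(0))\le[V(x)-V(x(t))]+[V(\tilde x)-V(\tilde x(t))]+2V(\hat x(t)).$$
In other words, $\Delta(x(t),\tilde x(t))\le\Delta(x,\tilde x)$.

Suppose $T(x)\le T(\tilde x)$, and put $y=\tilde x(T(x))$. Then $T(y)=T(\tilde x)-T(x)$ and $\Delta(0,y)\le\Delta(x,\tilde x)$. The function $\Delta(0,y)=V(y)-2V(y/2)$ is continuous and homogeneous of degree $\rho$. It is positive definite because $V$ is strictly convex. Hence $\Delta(0,y)\ge cV(y)\ge cT(y)^\rho$, which proves (5).

Now fix $\bar x\ne0$. The free motion from $\bar x$ never reaches $0$. So the optimal control from $\bar x$ is nonzero on some interval $[t_1,t_2]\subset[0,T(\bar x))$ with $t_1<t_2$. By continuous dependence, for $x$ near $\bar x$, the optimal trajectory stays in a fixed compact subset of $\mathbb R^n\setminus\{0\}$ on $[0,t_2]$, and its control satisfies $c\le|u|\le C$ on $[t_1,t_2]$.

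By controllability, there is a bounded control $u_h$, linear in $h\in\mathbb R^n$ and supported in $[t_1,t_2]$, that steers $h$ at time $0$ to the origin at time $t_2$. Use the controls $u\pm u_h$ from $x\pm h$. For small $h$, the second difference of the state cost is $O(\|h\|^{1+\theta})$, and that of the control cost is $O(\|h\|^2)$. Therefore
$$V(x+h)+V(x-h)-2V(x)\le C\|h\|^{1+\theta},$$
uniformly for $x$ near $\bar x$. Together with (5), this proves the claim. ∎

By (5) and Alexandrov's theorem, for every admissible cost, $T$ also satisfies a pointwise Hölder condition of exponent $2/\rho$ at almost every point.

### 3.2 Costs with prescribed optimal trajectories

Formula (4) expresses $T$ as a Laplace transform of $z_1$. To make $T$ rough, we prescribe the dynamics of $z$ on a small scale $z=\varepsilon y$.

Put $R_\varepsilon(y,w)=\varepsilon^{-2}R(\varepsilon y,\varepsilon w)$. As $\varepsilon\to0$, it converges to a quadratic form $R_0$, with all derivatives on bounded sets. For a smooth $g:\mathbb R^m\to\mathbb R$, define $\psi^g_\varepsilon$ and $G^g_\varepsilon$ by
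$$\partial_m\psi^g_\varepsilon(y)=-\partial_wR_\varepsilon(y,g(y)),\qquad \psi^g_\varepsilon|_{y_m=0}=0,$$
$$G^g_\varepsilon(y)=(\mathcal D\psi^g_\varepsilon-R_\varepsilon)(y,g(y)).$$
On any given ball they are defined for small $\varepsilon\ge0$, and converge with all derivatives to $\psi_0^g$ and $G_0^g$.

The function
$$R_\varepsilon+G^g_\varepsilon-\mathcal D\psi^g_\varepsilon\tag{6}$$
and its $w$-derivative vanish on the graph $w=g(y)$. Hence (6) vanishes to first order there. For $\varepsilon=0$ it is quadratic in $w$, so
$$R_0+G^g_0-\mathcal D\psi^g_0=\frac\kappa2\,(w-g(y))^2.\tag{7}$$

If $\partial_mU=0$, then $\mathcal DU$ does not depend on $w$. Adding $U$ to $\psi^g_\varepsilon$ and $\mathcal DU$ to $G^g_\varepsilon$ leaves (6) unchanged. We use this freedom to obtain convexity.

**Proposition 5.** *Let $Z\subset\mathbb R^m$ be nonempty, bounded and forward invariant under*
$$y'=J_my+g(y)e_m.\tag{8}$$
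*Let $U$ be smooth near $Z$, with $\partial_mU=0$ and with $U,\nabla U$ bounded on $Z$. Assume that for all small $\varepsilon>0$ there is a convex $\hat G_\varepsilon\in C^1(\mathbb R^m)$ such that*

1. *$\hat G_\varepsilon-G^g_\varepsilon-\mathcal DU$ vanishes to first order on $Z$;*
2. *$\|\nabla\hat G_\varepsilon(y)\|\le C(1+\|y\|)^\nu$, where $C$ and $\nu\in[0,1)$ do not depend on $\varepsilon$.*

*Then for small $\varepsilon$ there is an admissible $F$ such that Lemma 2 applies to $z=\varepsilon y(s)$, with one function $v$, for every solution of (8) in $Z$. In particular,*
$$T\big(\delta_\tau X(\varepsilon y(0))\big)=\tau\Big(1+\varepsilon\int_0^\infty e^{-s}y_1(s)\,ds\Big).\tag{9}$$
*If $\nabla\hat G_\varepsilon$ is $\theta$-Hölder, then $F$ is $\theta$-admissible. If $\hat G_\varepsilon$ is smooth, then $F$ is a smooth admissible cost.*

**Proof.** Take a closed ball $\mathcal B\subset\mathbb R^m$, centered at $0$ and of radius less than $1$, such that $\nabla^2F_0>0$ on $X(\mathcal B)$. Let $\chi\ge0$ be a smooth cutoff supported inside $\mathcal B$ and equal to $1$ near $0$. Set $\Gamma(z)=\varepsilon^2\hat G_\varepsilon(z/\varepsilon)$ and
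$$F=F_0+\frac{\tau^d\chi(z)}{1+z_1}\,\Gamma(z),$$
where the last term is extended by zero. By (2) in the hypotheses, and by (1) at one point of $Z$, we have $\|\Gamma\|_{C^1(\mathcal B)}=O(\varepsilon^{1-\nu})$. So for small $\varepsilon$ the function $F$ is positive definite. It is homogeneous, $C^1$ as in Lemma 3, and has the stated regularity.

Suppose first that $\Gamma$ is smooth. On $X(\mathcal B)$, the Hessian of the added term is
$$\frac{\chi}{1+z_1}\Big(\frac{\partial z}{\partial x}\Big)^{\!\top}\nabla^2\Gamma\,\frac{\partial z}{\partial x}+O\big(\|\Gamma\|_{C^1(\mathcal B)}\big).$$
The first term is positive semidefinite. Thus, for small $\varepsilon$, we have $\nabla^2F>0$ on $X(\mathcal B)$, and by homogeneity on its dilates. Near any other nonzero point, $F=F_0$. So $F$ is convex on every line missing the origin, and by continuity on $\mathbb R^n$. For general $\Gamma$, apply this argument to its mollifications, which are convex and converge in $C^1(\mathcal B)$, and pass to the limit.

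Finally, put $v(z)=v_0(z)+\varepsilon^2(\psi^g_\varepsilon+U)(z/\varepsilon)$. For small $\varepsilon$ and $y$ near $Z$,
$$(\Lambda_F-\mathcal Dv)(\varepsilon y,\varepsilon w)=\varepsilon^2\big[R_\varepsilon+\hat G_\varepsilon-\mathcal DU-\mathcal D\psi^g_\varepsilon\big](y,w).$$
By the first hypothesis and the property of (6), this vanishes to first order when $y\in Z$ and $w=g(y)$. ∎

We next realize every scalar equation of order at most $n-2$ whose one-sided Lipschitz constant is below $\rho/2$. Let $1\le k\le n-2$, $j=m-k$ and $\bar y=(y_1,\dots,y_k)$. For a smooth $f:\mathbb R^k\to\mathbb R$, its *companion field* is $\mathbf f(\bar y)=(y_2,\dots,y_k,f(\bar y))$. Define
$$\ell_1=y_{k+1}-f(\bar y),\qquad \ell_{i+1}=\nabla\ell_i^\top J_my\quad(1\le i<j).$$
Each $\ell_i$ equals $y_{k+i}$ plus a function of the preceding variables. So $(\bar y,\ell)$ are global coordinates on $\mathbb R^m$.

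**Proposition 6.** *Let $N\subset\mathbb R^k$ be compact and convex, and contain a forward orbit of $\mathbf f$. Assume that, for some symmetric $Q>0$,*
$$\zeta^\top Q\,D\mathbf f(\bar y)\,\zeta<\frac\rho2\,\zeta^\top Q\zeta\qquad(\bar y\in N,\ \zeta\ne0).\tag{10}$$
*Then there are a Hurwitz matrix $A$ and a neighborhood $\mathcal O$ of $S=\{\bar y\in N,\ \ell=0\}$ with the following property. For small $\varepsilon$, the conclusion of Proposition 5 holds, with a smooth admissible cost, for all solutions of*
$$\bar y'=\mathbf f(\bar y)+\ell_1e_k,\qquad \ell'=A\ell\tag{11}$$
*that stay in $\mathcal O$ for $s\ge0$.*

**Proof.** *Step 1: the feedback.* Put $g_*=-\nabla\ell_j^\top J_my$. Along $y'=J_my+we_m$ we have $\ell'=J_j\ell+(w-g_*)e_j$. For $M>0$, let $P>0$ be the stabilizing solution of the Riccati equation
$$PJ_j+J_j^\top P-Pe_je_j^\top P+MI=0.$$
With $g=g_*-e_j^\top P\ell$, equation (8) becomes (11), where $A=J_j-e_je_j^\top P$ is Hurwitz.

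For $\Pi=\frac\kappa2\ell^\top P\ell$, the Riccati equation gives
$$\frac\kappa2(w-g)^2-\frac\kappa2(w-g_*)^2=\rho\Pi-\mathcal D\Pi+\frac{\kappa M}2\|\ell\|^2.$$
For $K>0$, set
$$U=\psi_0^{g_*}-\psi_0^g+\Pi+\frac K2\bar y^\top Q\bar y,\qquad H(y)=\frac\rho2\bar y^\top Q\bar y-\bar y^\top Q\,(y_2,\dots,y_{k+1})^\top.$$
Subtracting the identities (7) for $g$ and $g_*$ yields
$$G:=G_0^g+\mathcal DU=G_0^{g_*}+KH+\frac\kappa2\,\ell^\top(\rho P+MI)\ell.\tag{12}$$
The right side does not involve $w$, so $\partial_mU=0$. Note that $G_0^{g_*}$ depends on neither $K$ nor $M$.

*Step 2: convexity on $S$.* The set $S$ is a Lipschitz graph over $N$, and on it $(y_2,\dots,y_{k+1})=\mathbf f(\bar y)$. Since $H$ is a quadratic form, (10) gives
$$B_H(\tilde y,y)=H(\tilde y-y)\ge c\|\tilde y-y\|^2\qquad(y,\tilde y\in S).$$
In the same way, $H(\zeta)\ge c\|\zeta\|^2$ for $\zeta\in\ker D\ell(y)$ and $y\in S$.

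Choose $K$ so large that $B_{G_0^{g_*}+KH}>0$ on pairs of distinct points of $S$, and that the Hessian of $G_0^{g_*}+KH$ is positive definite on these kernels. The last term of (12) vanishes to first order on $S$, and its Hessian there is at least $\kappa M\,D\ell^\top D\ell$. By compactness, we can then choose $M$ so large that
$$\nabla^2G>0\ \text{ on }S,\qquad B_G(\tilde y,y)>0\ \text{ for distinct }y,\tilde y\in S.$$

*Step 3: extension.* Put $G_\varepsilon=G^g_\varepsilon+\mathcal DU$. There is a compact neighborhood $S_1$ of $S$ such that, for all small $\varepsilon$,
$$\nabla^2G_\varepsilon>0\ \text{ on }S_1,\qquad B_{G_\varepsilon}\ge0\ \text{ on }S_1\times S_1.$$
For nearby pairs the second inequality follows from the Hessian bound, and for the other pairs it follows by continuity.

Let $E$ be the supremum of the tangent affine functions of $G_\varepsilon$ at the points of $S_1$. It is convex, equals $G_\varepsilon$ on $S_1$, and is Lipschitz uniformly in $\varepsilon$. We smooth it as in [11]. Take a smooth cutoff $\chi_1$, supported in the interior of $S_1$ and equal to $1$ on an open neighborhood $\mathcal O$ of $S$. Let $E_\sigma$ be a mollification of $E$ at scale $\sigma$, and set
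$$\hat G_\varepsilon=\chi_1G_\varepsilon+(1-\chi_1)E_\sigma.$$
Off the support of $\chi_1$, this is the convex function $E_\sigma$. On the support, it tends to $G_\varepsilon$ in $C^2$ as $\sigma\to0$. So for small $\sigma$ it is smooth and convex, with gradient bounded uniformly in $\varepsilon$.

Proposition 5 now applies, with $\nu=0$, to the set $Z$ of points whose forward orbit stays in $\mathcal O$. ∎

### 3.3 Sharpness of the exponents

We need the following case of [10, Theorem 4.11]. Let $0<\theta<1$ and $Z\subset\mathbb R^m$. The values and gradients of a function $G$ on $Z$ are those of a convex function on $\mathbb R^m$ with globally $\theta$-Hölder gradient if and only if, for some $c>0$,
$$B_G(\tilde y,y)\ge c\,\|\nabla G(\tilde y)-\nabla G(y)\|^{1+1/\theta}\qquad(y,\tilde y\in Z).\tag{13}$$
The Hölder constant can then be bounded in terms of $c$ and $\theta$ alone.

**Theorem 7.** *Let $n\ge3$, $\theta\in[0,1]$ and $\beta>(1+\theta)/\rho$. There is a $\theta$-admissible cost for which, at the nonzero point $\xi$,*
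$$\limsup_{x\to\xi}\frac{|T(x)-T(\xi)|}{\|x-\xi\|^\beta}=\infty.$$
*If $\theta=1$, it can be chosen to be a smooth admissible cost.*

**Proof.** The case $\theta=0$ follows from the case of small positive $\theta$, so let $\theta>0$. Choose $\lambda$ with
$$\frac1\beta<\lambda<\frac{\rho}{1+\theta}.$$
Consider the logistic equation $h'=f(h)=\lambda h(1-h)$. Set $f_1(h)=h$, $f_{i+1}=f\,df_i/dh$ and $\gamma=(f_1,\dots,f_m)$. We claim that, for some cost in the required class, (9) holds for all curves $y=\gamma(h(s))$ with $0<h(0)\le1$.

If $\theta=1$, this is Proposition 6 with $k=1$, $Q=1$ and $N=[0,1]$, because then $S=\gamma([0,1])$.

Let $0<\theta<1$. We apply Proposition 5 with
$$g(y)=f_{m+1}(y_1),\qquad Z=\gamma((0,1]),\qquad U=Ky_1^{1+\theta}.$$
Since $m\ge2$, we have $\partial_mU=0$, and $\mathcal DU=KH$ with $H=\rho y_1^{1+\theta}-(1+\theta)y_1^\theta y_2$.

For $h,\tilde h\in(0,1]$, let $b=\tilde h^{1+\theta}-h^{1+\theta}-(1+\theta)h^\theta(\tilde h-h)$. The function $|h|^{1+\theta}$ is strongly convex on $[0,1]$ and has a globally $\theta$-Hölder derivative. Using the necessity of (13), we get
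$$b\ge c|\tilde h-h|^2,\qquad b\ge c|\tilde h^\theta-h^\theta|^{1+1/\theta}.\tag{14}$$
Substituting $y_2=\lambda h(1-h)$ gives
$$B_H(\gamma(\tilde h),\gamma(h))=\big[\rho-(1+\theta)\lambda(1-h)\big]b+(1+\theta)\lambda\tilde h(\tilde h-h)(\tilde h^\theta-h^\theta).$$
This is at least $[\rho-(1+\theta)\lambda]\,b$, and the bracket is positive.

The functions $G^g_\varepsilon$ are bounded in $C^2$ on a ball containing $Z$. Hence $B_{G^g_\varepsilon}\ge-C|\tilde h-h|^2$ at the same pair of points. By (14), for a large $K$ independent of $\varepsilon$, the function $G=G^g_\varepsilon+KH$ satisfies $B_G(\gamma(\tilde h),\gamma(h))\ge b$.

On the other hand,
$$\nabla H(\gamma(h))=(1+\theta)h^\theta\big(\rho-\theta\lambda(1-h),\,-1,\,0,\dots,0\big).$$
So $\nabla G(\gamma(h))$ is a Lipschitz function of $h^\theta$, uniformly in $\varepsilon$. With (14), this proves (13) with a constant independent of $\varepsilon$. The resulting extensions satisfy the hypotheses of Proposition 5 with $\nu=\theta$, and the claim follows.

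The logistic solution starting at $h$ is $he^{\lambda s}/(1-h+he^{\lambda s})$. It is at least $1/2$ once $he^{\lambda s}\ge1$. So (9) gives
$$T\big(X(\varepsilon\gamma(h))\big)\ge1+\frac\varepsilon2\,h^{1/\lambda}.$$
Letting $h\to0$ in (9), and using the continuity of $T$, gives $T(\xi)=1$. Since $\|X(\varepsilon\gamma(h))-\xi\|\le Ch$ and $1/\lambda<\beta$, the theorem follows. ∎

For example, the parameters simulated in [1] are $n=6$, $q=2$ and $(d,\mu)=(3,0.2)$, so $\rho=16$. The best exponent is exactly $1/16$ over all admissible costs, and exactly $1/8$ over the smooth ones.

### 3.4 Nowhere differentiable settling times

By a *hyperbolic attractor* we mean a compact, transitive, asymptotically stable, uniformly hyperbolic invariant set whose strong unstable bundle $E^u$ has dimension one. We use three classical facts; see [13, 14].

**(H1)** Some smooth orientation-preserving embedding of a closed disc into the plane has a hyperbolic attractor in the interior of the disc (Plykin [12]). This property persists under $C^1$-small perturbations.

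**(H2)** A hyperbolic attractor $\mathcal A$ of a flow $\Phi$ contains a periodic orbit, and contains the strong unstable manifold $W^{uu}(a)$ of each $a\in\mathcal A$. These immersed lines depend continuously on $a$, on compact pieces. The union of the flow images of any one of them is dense in $\mathcal A$.

**(H3)** Suppose that $E^u$ is expanded at a rate greater than $\lambda>0$. Let $y$ be close enough to $\mathcal A$, let $\Phi_{s_i}(y)\to a$ with $s_i\to\infty$, and let $\tilde a\in W^{uu}(a)$. Then, along a subsequence, there are points $y^i$ with
$$\Phi_{s_i}(y^i)\to\tilde a,\qquad\|\Phi_s(y^i)-\Phi_s(y)\|\le Ce^{-\lambda(s_i-s)}\quad(0\le s\le s_i).$$

Fact (H3) is the usual inclination argument. Take a short arc through $y$, tangent to a narrow invariant cone field around $E^u$. Its images under $\Phi_{s_i}$, parametrized by arclength from $\Phi_{s_i}(y)$, converge on bounded intervals to $W^{uu}(a)$ along a subsequence. Subarcs of bounded length contract at rate at least $\lambda$ in backward time.

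We first place such an attractor in a scalar equation. The proof produces a diffeomorphism by time-dependent feedback, in the spirit of [15].

**Lemma 8.** *Some smooth companion field on $\mathbb R^3$ has a hyperbolic attractor.*

**Proof.** Consider the systems
$$\dot\eta_1=\eta_2,\qquad\dot\eta_2=h(t,\eta),\qquad h\in C_c^\infty\big((0,t_0)\times\mathbb R^2\big).\tag{15}$$
Call a diffeomorphism of $\mathbb R^2$ *reachable* if, on every compact set, it is a $C^1$ limit of transition maps of such systems over $[0,t_0]$, with $t_0\to0$. Compositions of reachable maps are reachable.

A *vertical* diffeomorphism $(\eta_1,\phi(\eta))$ with $\partial_2\phi>0$ is reachable. Indeed, join it to the identity by linear interpolation, with a parametrization of $[0,1]$ that is constant near the endpoints. This isotopy is generated by a field $h_1(\sigma,\eta)e_2$, which we cut off outside a large ball. Take $h=t_0^{-1}h_1(t/t_0,\eta)$. In the time $\sigma=t/t_0$, system (15) is the field $t_0\eta_2e_1+h_1e_2$, and we let $t_0\to0$.

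For $h=0$, the transition map over time $t$ is $S_t(\eta)=(\eta_1+t\eta_2,\eta_2)$. For every $t>0$ we have $S_1=\operatorname{diag}(1,t)\,S_t\operatorname{diag}(1,1/t)$, so $S_1$ is reachable. Hence so is the quarter turn
$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}=\begin{pmatrix}1&0\\-1&1\end{pmatrix}S_1\begin{pmatrix}1&0\\-1&1\end{pmatrix},$$
as well as its inverse, which is its cube. By conjugation, *horizontal* diffeomorphisms $(\phi(\eta),\eta_2)$ with $\partial_1\phi>0$ are reachable.

A compactly supported diffeomorphism $C^1$-close to the identity is a vertical one followed by a horizontal one. So the end map of any compactly supported isotopy from the identity is reachable. By the disc theorem [16, Chapter 8], the embedding in (H1) extends to such a map. We can therefore choose $t_0<1/2$ and $h$ so that, if $\Psi$ is the transition map of (15), then $S_{-t_0}\circ\Psi$ has a hyperbolic attractor in the disc.

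For small $\epsilon>0$, define on the space of $(Y,Y',Y'')$
$$\eta_1=\frac{Y^2+Y'^2-1}{2\epsilon},\qquad\eta_2=\frac{Y+Y''}{\epsilon}.$$
Consider the equation
$$Y'''=-Y'+\epsilon\,\mathbf 1_{\{Y'>0\}}\,Y'\,h(Y,\eta).$$
It is smooth, since $|Y'|$ is bounded below on the support of $h(Y,\eta)$.

Start on the section $\{Y=0,\ Y'>0\}$ with $\eta$ in the disc. While $Y'>0$, we have $\eta_1'=Y'\eta_2$ and $\eta_2'=Y'h$. So $\eta$ solves (15) with $Y$ as time, and for small $\epsilon$ the solution reaches $Y=t_0$. It then follows a sinusoid of $Y'''=-Y'$ back to the section. Along this sinusoid, $\eta_2$ and $\eta_1-Y\eta_2$ are constant. The return map is thus $S_{-t_0}\circ\Psi$, and the flow contains the suspension of its attractor. ∎

**Theorem 9.** *There is an absolute constant $\rho_*>0$ with the following property. If $n\ge5$ and $\rho>\rho_*$, there are a smooth admissible cost and a nonempty open dilation-invariant set $\Omega\subset\mathbb R^n\setminus\{0\}$ such that:*

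1. *optimal trajectories starting in $\Omega$ stay in $\Omega$ until they reach $0$;*
2. *$V$ and $u_\infty$ are smooth on $\Omega$, and $u_\infty$ does not vanish there;*
3. *at every $x\in\Omega$,*
$$\limsup_{\tilde x\to x}\frac{|T(\tilde x)-T(x)|}{\|\tilde x-x\|^{\rho_*/\rho}}>0.$$

*In particular, $T$ is differentiable at no point of $\Omega$.*

Since $\rho>n+1$, the condition $\rho>\rho_*$ holds for all allowed parameters once $n$ is large.

**Proof.** *Step 1: time scale.* Fix the field of Lemma 8 and a closed ball containing its attractor in the interior. Let $L$ be a strict upper bound for the norm of the Jacobian on this ball. Let $\lambda_0>0$ be smaller than the expansion rate of $E^u$. Put $\rho_*=2L/\lambda_0$.

Replace $Y(s)$ by $Y(\omega s)$, where $\omega=\rho/(2L)$, and let $\Sigma=\operatorname{diag}(1,\omega,\omega^2)$. The new companion field $\mathbf f$ satisfies (10), with $Q=\Sigma^{-2}$, on the image $N$ of the ball under $\Sigma$. Its attractor $\mathcal A$ lies in the interior of $N$, and its expansion rate exceeds $\lambda:=\omega\lambda_0=\rho/\rho_*>1$.

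*Step 2: a nonzero obstruction.* Write $y_1(s;a)$ for the first coordinate of the orbit through $a$. For $a\in\mathcal A$ and $\tilde a\in W^{uu}(a)$, set
$$I(a,\tilde a)=\int_{-\infty}^\infty e^{-s}\big[y_1(s;\tilde a)-y_1(s;a)\big]\,ds.$$
Since $\lambda>1$, the integral converges, uniformly over pairs at bounded distance along a leaf.

We may assume that $I$ is not identically zero. Otherwise, take $a$ periodic and $\tilde a\in W^{uu}(a)\setminus\{a\}$; then $\tilde a$ is not on the orbit of $a$. Let $\varphi_1\ge0$ be smooth, compactly supported, positive at $\tilde a$ and zero on the orbit of $a$. For small $\epsilon>0$, the function $y_1+\epsilon\varphi_1$ and its first two derivatives along $\mathbf f$ are global coordinates, close to the original ones with their derivatives. In them, the field is again a companion field with the properties of Step 1, and now $I(a,\tilde a)>0$.

Let $\mathcal U$ be the set of $a\in\mathcal A$ for which $I(a,\cdot)\not\equiv0$. It is nonempty, and open in $\mathcal A$ by (H2). It is a union of strong unstable leaves, because $I(a,b)+I(b,\tilde a)=I(a,\tilde a)$. It is flow invariant, because flowing both points for time $s$ multiplies $I$ by $e^s$. The density statement in (H2) then gives $\mathcal U=\mathcal A$.

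*Step 3: the cost.* Apply Proposition 6 with $k=3\le n-2$, and let $\Phi$ be the flow of (11). This system is a cascade driven by a Hurwitz linear block. So $\mathcal A\times\{0\}$ is a hyperbolic attractor of $\Phi$, with the same strong unstable leaves. Let $Z\subset\mathcal O$ be a small bounded open forward-invariant neighborhood of it, and set
$$\Omega=\{\delta_\tau X(\varepsilon y):\tau>0,\ y\in Z\}.$$
Item 1 follows from Lemma 2. On $\Omega$ we have $V=\tau^\rho v(z)$ with $v$ smooth, and $u_\infty=\tau^{r_{n+1}}X_{n+1}(\varepsilon y,\varepsilon g(y))$. Since $\xi_{n+1}\ne0$, item 2 holds for small $\varepsilon$.

*Step 4: roughness.* By (9), it suffices to prove item 3 for
$$\Theta(y)=\int_0^\infty e^{-s}y_1(s;y)\,ds,\qquad y\in Z.$$
Choose $s_i\to\infty$ with $\Phi_{s_i}(y)\to a\in\mathcal A$. Choose $\tilde a$ with $I(a,\tilde a)\ne0$, and take $y^i$ from (H3). Then
$$e^{s_i}\big(\Theta(y^i)-\Theta(y)\big)=\int_{-s_i}^\infty e^{-s}\big[y_1(s_i+s;y^i)-y_1(s_i+s;y)\big]\,ds.$$
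The integrand is bounded by $Ce^{(\lambda-1)s}$ for $s\le0$ and by $Ce^{-s}$ for $s\ge0$. By dominated convergence, the integral tends to $I(a,\tilde a)$. Since $\|y^i-y\|\le Ce^{-\lambda s_i}$, for large $i$ we obtain
$$|\Theta(y^i)-\Theta(y)|\ge ce^{-s_i}\ge c\,\|y^i-y\|^{1/\lambda}.$$
In particular $y^i\ne y$. As $y^i\to y$ and $1/\lambda=\rho_*/\rho<1$, the proof is complete. ∎

## 4. An explicit example

The costs above are specially constructed. Lipschitz continuity also fails for plain weighted sums of powers, already for the double integrator.

**Proposition 10.** *Let $n=2$, $\beta>1/\min\{r_1,\rho-r_1\}$ and $F(x)=\epsilon|x_1|^{d/r_1}+|x_2|^{d/r_2}$. For all small $\epsilon>0$, the settling time is not locally $\beta$-Hölder on $\mathbb R^2\setminus\{0\}$. This applies in particular to $\beta=1$.*

**Proof.** Put $\zeta=1+z_1$ and $\alpha=d/r_2\in(1,q)$. Then
$$\Lambda=\Lambda_F=\frac{r_1^q}{q}\,\zeta^{1-3q}|r_2\zeta+w|^q+r_1^\alpha\zeta^{1-\alpha}+\epsilon\zeta.$$
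Compactly supported variations of $\zeta(s)$ give competing trajectories. So optimal trajectories in the chart satisfy the Euler–Lagrange system of $\int e^{-\rho s}\Lambda\,ds$:
$$\zeta'=w,\qquad(\partial_w\Lambda)'=\rho\,\partial_w\Lambda+\partial_\zeta\Lambda.\tag{16}$$
Its equilibria are given by the zeros of
$$E(\zeta)=(\rho\,\partial_w\Lambda+\partial_\zeta\Lambda)(\zeta,0)=\tfrac{q-1}{q}r_1^qr_2^{q-1}(\rho-r_1)\,\zeta^{-2q}-(\alpha-1)r_1^\alpha\zeta^{-\alpha}+\epsilon.$$
Each zero gives an optimal trajectory, by Lemma 2 with the affine $v$ of value $\Lambda/\rho$ and slope $-\partial_w\Lambda$ at that point.

The linearization of (16) at an equilibrium has characteristic polynomial $\sigma^2-\rho\sigma-(\partial_\zeta E)/\partial_w^2\Lambda$. For $\epsilon=0$, the function $E$ has a single zero $\zeta_0$, which is simple, and $E<0$ beyond it. At $\zeta_0$,
$$-\frac{\partial_\zeta E}{\partial_w^2\Lambda}=\frac{(2q-\alpha)r_2(\rho-r_1)}{q}=r_1(\rho-r_1).$$
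So the eigenvalues are $r_1$ and $\rho-r_1$.

Fix $\lambda$ with $1/\beta<\lambda<\min\{r_1,\rho-r_1\}$. For small $\epsilon>0$, there is a zero $\zeta_1$ near $\zeta_0$ whose eigenvalues have real parts greater than $\lambda$. There is a further zero $\zeta_2>\zeta_1$, since $E\to\epsilon$ at infinity.

Start from $\tau=1$ and $\zeta=\zeta_1+h$, with $h>0$ small. By forward uniqueness, the optimal trajectory keeps $\zeta$ in $[\zeta_1,\zeta_2]$. The feedback is continuous and homogeneous, so $\zeta'=w_\infty(\zeta)$ for a continuous $w_\infty$ with $w_\infty(\zeta_1)=0$. In particular, $\zeta$ is monotone.

While a solution of (16) stays in a small fixed neighborhood of $(\zeta_1,0)$, its distance to that point is at least $che^{\lambda s}$. Choose $\eta>0$ so that the graph of $w_\infty$ over $[\zeta_1,\zeta_1+\eta]$ lies in this neighborhood. Then $\zeta(s)\ge\zeta_1+\eta$ for $s\ge\lambda^{-1}\log(C/h)$. Consequently
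$$T=\int_0^\infty e^{-s}\zeta(s)\,ds\ge\zeta_1+c\,h^{1/\lambda},$$
whereas $T=\zeta_1$ for $h=0$. Since $1/\lambda<\beta$, the claim follows. Finally, $r_1>1$ and $\rho-r_1>1$, so $\beta=1$ is allowed. ∎

## 5. Conclusion

For chains of at least three integrators, the worst-case Hölder exponent of the optimal settling time away from the origin is exactly $(1+\theta)\mu/(d+\mu)$ over the $\theta$-admissible costs. For given $d$ and $\mu$, it depends on neither $n$ nor $q$. For $n\ge5$ and $(d+\mu)/\mu>\rho_*$, the settling time can be nowhere differentiable on an open set where the optimal feedback is smooth.

We have not determined the best exponent for $n=2$, nor estimated $\rho_*$. We also do not know whether nowhere differentiability on an open set can occur for $n\le4$, or for costs that are sums of powers.
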